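# Averaged LMS and Recursive Least Squares: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ljung showed that exponential averaging of LMS estimates approximates recursive least squares with a forgetting factor. The setting is independent regressors with a constant, nonsingular second moment matrix and bounded fourth moments, and LMS estimates that are bounded in mean square. We give a short proof by averaging the LMS recursion itself. It also improves the first error term from the square root of the LMS step size to the square root of the averaging step size. Two of Ljung's three constants are obtained unchanged. The remaining one is obtained under a moment bound on the product of regressor and output. The original proof uses this bound tacitly, and an example shows that the constant can fail without it.

## 1 Introduction

Let $y(t)$ be a scalar output and $\varphi(t)$ a regression vector, $t=1,2,\dots$. An inexpensive way to follow the drifting coefficients of the regression of $y$ on $\varphi$ is the LMS algorithm

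$$\eta(t)=\eta(t-1)+\mu P\varphi(t)\big(y(t)-\varphi^T(t)\eta(t-1)\big),\qquad \eta(0)=0, \tag{1}$$

with $\mu>0$ and $P$ symmetric and positive definite. Its estimates can then be smoothed:

$$\hat\theta(t)=(1-\rho)\hat\theta(t-1)+\rho\,\eta(t),\qquad \hat\theta(0)=0,\qquad 0<\rho<1. \tag{2}$$

This is the tracking version of the averaging method of Ruppert [6] and Polyak and Juditsky [5]. Ljung [2, Theorem 1] showed that $\hat\theta$ is close to the least squares estimate with forgetting factor $1-\rho$. Later work treats matrix-valued smoothing gains [4] and the excess risk of (2) for identically distributed data [1]. We know of no proof of Ljung's theorem other than the original one.

That proof introduces an auxiliary algorithm in which $\varphi\varphi^T$ is replaced by its mean. It evaluates the average of this algorithm as a double geometric sum and perturbs the resulting matrix inverse. It then returns to (1) through a covariance recursion.

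These steps can all be omitted if one averages both sides of (1). For equal weights, summing the recursion is a standard device; see, e.g., the "telescope identity" of [3, Section 5.1.1]. Equation (9) below is its exponentially weighted counterpart. The link (5) to the least squares estimate is taken from [2]. Everything needed is proved here.

## 2 The Two Tracking Estimates

For any sequence $v$, write $\Delta v(t)=v(t)-v(t-1)$ and

$$\bar v(t)=\rho\sum_{k=1}^t(1-\rho)^{t-k}v(k),\qquad \bar v(0)=0. \tag{3}$$

Thus $\hat\theta=\bar\eta$. Put $u(t)=\varphi(t)y(t)$. The least squares estimate solves

$$R(t)\hat\theta_{\rm ls}(t)=\bar u(t),\qquad R(t)=(1-\rho)R(t-1)+\rho\,\varphi(t)\varphi^T(t). \tag{4}$$

Let $Q=E\varphi(t)\varphi^T(t)>0$. The choice $R(0)=0$ gives the ordinary weighted least squares estimate. The choice $R(0)=Q$ gives the recursive algorithm [2, (27)], started at $\hat\theta_{\rm ls}(0)=0$ and $S(0)=\rho Q^{-1}$. In both cases (4) gives

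$$\hat\theta(t)-\hat\theta_{\rm ls}(t)=\delta(t)+Q^{-1}\big(R(t)-Q\big)\hat\theta_{\rm ls}(t),\qquad \delta(t):=\hat\theta(t)-Q^{-1}\bar u(t). \tag{5}$$

The main task is to show that $\delta$ is small.

## 3 A Basic Identity

Introduce

$$B=I-\mu PQ,\qquad D(t)=\varphi(t)\varphi^T(t)-Q,\qquad w(t)=-D(t)\eta(t-1). \tag{6}$$

Then (1) reads $\eta(t)=B\eta(t-1)+\mu P(u(t)+w(t))$. Apply (3) to both sides. Since $\eta(0)=0$, averaging commutes with the delay, and

$$\hat\theta(t)=B\hat\theta(t-1)+\mu P\big(\bar u(t)+\bar w(t)\big). \tag{7}$$

Subtract $Q^{-1}\bar u(t)$ and use $\mu P-Q^{-1}=-BQ^{-1}$:

$$\delta(t)=B\big[\hat\theta(t-1)-Q^{-1}\bar u(t)\big]+\mu P\bar w(t). \tag{8}$$

The bracket equals $\delta(t)-\Delta\hat\theta(t)$, so (8) can be solved for $\delta(t)$, using $I-B=\mu PQ$. The bracket also equals $\delta(t-1)-Q^{-1}\Delta\bar u(t)$, so (8) can be iterated from $\delta(0)=0$. This proves the following two formulas.

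**Lemma 1.** *For arbitrary data,*

$$\delta(t)=Q^{-1}\bar w(t)-\frac1\mu\big((PQ)^{-1}-\mu I\big)\Delta\hat\theta(t), \tag{9}$$

$$\delta(t)=\mu\sum_{j=0}^{t-1}B^jP\,\bar w(t-j)-\sum_{j=0}^{t-1}B^{j+1}Q^{-1}\Delta\bar u(t-j). \tag{10}$$

In each formula the first term is averaged noise, and the second consists of increments of a slowly moving average. Formula (9) suffices for the approximation result. Formula (10) serves only to recover Ljung's second constant.

## 4 Closeness to Recursive Least Squares

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices) and $\|\cdot\|$ for the operator norm. For a random vector $X$, let

$$\|X\|_{\rm rms}=\|EXX^T\|^{1/2}=\sup_{|c|=1}\big(E(c^TX)^2\big)^{1/2}.$$

This is a norm. It is at most $(E|X|^2)^{1/2}$, and $\|AX\|_{\rm rms}\le\|A\|\,\|X\|_{\rm rms}$ for a constant matrix $A$. Its square bounds the norm of the covariance matrix of $X$. A random matrix is treated as the vector of its entries.

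**Theorem 1.** *Suppose that, for every $t$, the vector $\varphi(t)$ is independent of $\{\varphi(k),y(k):k<t\}$, and*

$$E\varphi(t)\varphi^T(t)=Q>0,\qquad E|\varphi(t)|^4\le\beta,\qquad E|\eta(t)|^2\le L.$$

*Let $\alpha=\|(PQ)^{-1}\|$ and $\rho/\mu<1/\alpha$. Let either $R(0)=Q$, or $R(0)=0$ and $(1-\rho)^{2t}\le\rho$.*

*(a) We have*

$$\hat\theta(t)-\hat\theta_{\rm ls}(t)=C_1\sqrt\mu\,\xi_1(t)+C_2\frac\rho\mu\,\xi_2(t)+C_3\sqrt\rho\,\xi_3(t)\hat\theta_{\rm ls}(t), \tag{11}$$

*where $\|\xi_k(t)\|_{\rm rms}\le1$ for $k=1,2,3$, and*

$$C_1=\sqrt{\beta\alpha L}\,\|P\|,\qquad C_2=2(\alpha+\mu)\sqrt L,\qquad C_3=\sqrt\beta\,\|Q^{-1}\|.$$

*(b) If also $\mu\|PQ\|\le1$ and*

$$\|E\,y^2(t)\varphi(t)\varphi^T(t)\|\le\kappa\|Q\|\quad\text{for all }t, \tag{12}$$

*then (11) holds with $C_2=2\alpha\|Q^{-1}\|\sqrt{\kappa\|Q\|}$ and the same $C_1$, $C_3$.*

*In both parts one has the stronger bound $\|\xi_1(t)\|_{\rm rms}\le\sqrt{\alpha\rho/\mu}$.*

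**Remark 1.** No model for $y$ is assumed. The bound $L$ refers to the unaveraged estimate, as it does where it is used in [2, (36)]. The constants $C_1$ and $C_3$ are those of [2]. The second constant there is

$$C_2^*=\frac{\alpha+\mu}{1-\alpha\rho/\mu}\sqrt{\kappa\|Q\|}\,\big(\|Q^{-1}\|+\alpha\|P\|\big), \tag{13}$$

where we have corrected a norm bar and the extent of the root sign according to its derivation. Since $Q^{-1}=(PQ)^{-1}P$, we have $\|Q^{-1}\|\le\alpha\|P\|$. Hence the constant in (b) is at most $C_2^*$. The two conditions in (b) are discussed after the proof.

**Remark 2.** The conclusion in [2] is phrased in terms of variances, so the mean square bounds above imply it. If only variances are wanted, the restriction on $t$ for $R(0)=0$ is unnecessary. It accounts for a deterministic transient, which is neglected in [2].

**Proof.** We use two properties of the average (3). First, its weights sum to at most one, and $\Delta\bar v(t)=\rho(v(t)-\bar v(t-1))$. Therefore

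$$\|\Delta\bar v(t)\|_{\rm rms}\le2\rho\sup_k\|v(k)\|_{\rm rms}. \tag{14}$$

Second, its squared weights sum to at most $\rho/(2-\rho)\le\rho$. Since $D(t)$ has zero mean and is independent of the past, both $D$ and $w$ are martingale difference sequences. Their terms are thus orthogonal, with $E|D(t)|^2\le\beta-|Q|^2$ and $E|w(t)|^2\le(\beta-|Q|^2)L$. It follows that

$$E|\bar D(t)|^2\le\rho(\beta-|Q|^2),\qquad E|\bar w(t)|^2\le\rho(\beta-|Q|^2)L. \tag{15}$$

Now $R(t)-Q=\bar D(t)+(1-\rho)^t(R(0)-Q)$. The last term is deterministic, with squared norm at most $\rho|Q|^2$. Hence $E|R(t)-Q|^2\le\rho\beta$, and the last term of (5) is the last term of (11).

*(a)* By (15), the first term of (9) has rms norm at most

$$\alpha\|P\|\sqrt{\rho\beta L}=C_1\sqrt{\alpha\rho}\le C_1\sqrt\mu .$$

By (14) with $v=\eta$, the second has rms norm at most $2(\alpha+\mu)\sqrt L\,\rho/\mu$. These are the first two terms of (11).

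*(b)* For $W=P$ and for $W=Q^{-1}$, the matrix $M=W^{-1/2}BW^{1/2}$ is symmetric. Its eigenvalues lie in $[0,1-\mu/\alpha]$, because those of $PQ$ lie in $[1/\alpha,\|PQ\|]$. Since $B^jW=W^{1/2}M^jW^{1/2}$,

$$\sum_{j\ge0}\|B^jW\|\le\frac\alpha\mu\|W\|.$$

By (15), the first term of (10) therefore has rms norm at most $C_1\sqrt{\alpha\rho}$, as before. By (12) and (14) with $v=u$, the second has rms norm at most $2\alpha\|Q^{-1}\|\sqrt{\kappa\|Q\|}\,\rho/\mu$. ∎

The first term of (11) is thus of order $\sqrt\rho$. Since $2\sqrt\rho\le\mu+\rho/\mu$, the factor $\sqrt\mu$ in (11) can be replaced by $\mu$ after a change of $C_1$ and $C_2$. This improvement was anticipated in [2, Remark 1].

Moreover, $\mu$ need not be small. For any fixed $\mu$ with finite $L$, the three terms have coefficients $O(\sqrt\rho)$ as $\rho\to0$. The choice $\mu=\rho^{2/3}$ in [2] gives $O(\rho^{1/3})$.

### The Conditions in Part (b)

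Both conditions enter the original proof when the auxiliary processes are bounded as weighted averages of $Q^{-1}u$ and $P u$. They differ from the printed hypotheses, so we explain the differences. Nothing in this subsection is needed for Theorem 1.

**The moment condition.** Condition (12) holds, for instance, if $E[y^2(t)\mid\varphi(t)]\le\kappa$. The statement in [2] asks only that $y(t)$ have variance at most $\kappa$. Part (a) covers that case, but the particular constant (13) can then fail.

To see this, let $m$ be a large integer, and take $P=R(0)=1$, $n=m^7$, $\mu=1/n$ and $\rho=m^{-10}$. Let the scalar pairs $(\varphi(t),y(t))$ be independent, with

$$(\varphi,y)=\begin{cases}(m^4,\pm m^8)&\text{with probability } m^{-16}/2\text{ each},\\ (1,0)&\text{with probability }1-m^{-8},\\ (0,0)&\text{otherwise.}\end{cases}$$

Then $Q=\alpha=1$, the variance of $y$ is $\kappa=1$, and we may take $\beta=2$. The random sign gives $E\eta^2(t)\le(1-\mu)E\eta^2(t-1)+\mu^2m^8$, so we may take $L=m$.

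Let $A$ be the event that one of the first $n$ regressors equals $m^4$ and all the others equal $1$. Its probability is asymptotic to $m^{-9}$. If the large sample occurs at time $k$ with sign $s$, then, uniformly on $A$,

$$\hat\theta_{\rm ls}(n)=sm^2(1+o(1)),\qquad \hat\theta(n)=sm^2\big(1-(1-\mu)^{n-k+1}+o(1)\big).$$

Multiply (11), with $C_2=C_2^*$, by the indicator of $A$. The left side has rms norm of order $m^{-5/2}$, whereas each term on the right has rms norm $O(m^{-3})$. This is a contradiction.

Allowing the $\xi_k$ to have arbitrary means does not help, since it only adds a term $c_0+c\,\hat\theta_{\rm ls}(n)$. By the symmetry in $s$ one may take $c_0=0$. Given $A$, the time $k$ is uniformly distributed, so no constant approximates $(1-\mu)^{n-k+1}$ with vanishing mean square error. For $R(0)=0$, the same example works after a long initial run of samples $(1,0)$.

**The step size.** The printed condition $\mu<\|PQ\|$ is meant to make $B$ stable [2, Remark 2], and we read it as $\mu<1/\|PQ\|$. Nothing is lost by this reading: under (12), formula (11) with Ljung's constants also holds when $\mu\|PQ\|>1$.

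Indeed, put $\varepsilon=\alpha\rho/\mu$ and $K=C_1\sqrt\mu$. Now $\alpha\mu\|P\|^2|Q|^2\ge1$, so $K^2\ge L$, and (15) gives $\|Q^{-1}\bar w\|_{\rm rms}^2\le\varepsilon(K^2-L)$. If $2(\varepsilon+\rho)\le1-\varepsilon$, then (9), (14) and the Cauchy–Schwarz inequality give

$$\|\delta\|_{\rm rms}\le\sqrt{\varepsilon}\sqrt{K^2-L}+(1-\varepsilon)\sqrt L\le K.$$

Otherwise the definition of $\delta$ gives

$$\|\delta\|_{\rm rms}\le\sqrt L+\|Q^{-1}\|\sqrt{\kappa\|Q\|}\le K+C_2^*\rho/\mu.$$

In either case take $\xi_1=\xi_2=\delta/(K+C_2^*\rho/\mu)$.

## 5 Conclusions

Averaging the LMS recursion shows that the smoothed estimate satisfies the least squares normal equations up to three errors. Two come from averages of martingale differences and have coefficients of order $\sqrt\rho$. The third is an increment of an average divided by the LMS step size, and has order $\rho/\mu$.

The identities (5), (9) and (10) hold for arbitrary data. Independence of the regressors is used only in (15). An extension to dependent regressors, which we have not carried out, would need a substitute for those two estimates.
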